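\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float,algorithm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Optimal KKT Residual Rates in $\ell_p$ Norms for Deterministic\\
Splitting Methods with Adaptive Linear Preconditioners}
\author{Claude}
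\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much a splitting method can gain by changing its linear preconditioner as it runs. The problem is the primal--dual inclusion formed by two maximally monotone operators on $\R^d$ with identity coupling. We assume a known bound $D$ on a solution, in $\ell_p$ for the primal variable and in the dual norm for the multiplier. Let $\theta=|1/2-1/p|$. With its best fixed preconditioner, Halpern-accelerated PDHG has a worst-case KKT residual of order $Dd^{\theta}/N$ after $N$ resolvent evaluations. For fixed $1<p<\infty$ and $2\le N\le d/36$, we prove that the optimal order among deterministic methods with adaptive symmetric positive definite preconditioners is $Dd^{\theta}/N^{1+\theta}$. For $p\in\{1,\infty\}$ it is $D\sqrt d/N^{3/2}$ up to logarithmic factors. The upper bound is attained by an inexact anchored method with diagonal preconditioners. The lower bound allows dense preconditioners and holds already for two affine subspaces. It also implies that a deterministic algorithm whose only access to the data is weighted least squares needs $\Omega((d/\ln d)^{1/3})$ solves for constant-factor $\ell_\infty$ regression. This matches the exponent of the known reweighting algorithms.
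\end{abstract}

\section{Introduction}

We study the primal--dual inclusion
\begin{equation}\label{pro}
\text{find } w=(x,y)\in\R^d\times\R^d \quad\text{such that}\quad
0\in\cT w:=\begin{pmatrix}\cA x+y\\ \cB y-x\end{pmatrix},
\end{equation}
where $\cA$ and $\cB$ are maximally monotone. For $\cA=\partial f$ and $\cB=\partial g^*$, it is the KKT system of $\min f+g$. Two-block convex programs with $d$ linear constraints also reduce to it (Section~\ref{sec-admm}). The alternating direction method of multipliers (ADMM) and the primal--dual hybrid gradient method (PDHG) \cite{CP} solve \eqref{pro} through the resolvents
\begin{equation}\label{oracle}
(\cA+T)^{-1}c \qquad\text{and}\qquad (\cB+T)^{-1}c,
\end{equation}
in which the user chooses the symmetric positive definite matrix $T$.

We measure $x$ and the constraint violation in $\ell_p$, and multipliers in the dual norm $\ell_q$. The case $p=\infty$ asks for every constraint to be nearly satisfied, as in the stopping test of OSQP \cite{OSQP}. Throughout, $\theta=|1/2-1/p|$, and $D$ bounds the norm of a solution. Three lines of work lead to our question.

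\textbf{Halpern acceleration with a fixed preconditioner}. Halpern's iteration \cite{Halpern} reduces the fixed-point residual at the rate $\mathcal O(1/N)$ \cite{Lieder,Kim}, which is optimal in Hilbert space \cite{ParkRyu}. Sun et al.\ \cite{SYZZ} transferred this rate to preconditioned ADMM. Yang, Lan, Hou, Liang and Toh \cite{YLHLT}, whose paper is our starting point, proved a nonergodic $\mathcal O(1/N)$ KKT residual rate for inexact ADMM and PDHG with any fixed admissible preconditioner. Chen et al.\ \cite{CSYZZ} showed that the reflected Halpern method is minimax optimal in a class of ADMM-type methods with a fixed penalty. These analyses take place in the seminorm of the preconditioner. Translated to $\ell_p\times\ell_q$, they give the bound $\mathcal O(Dd^{\theta}/N)$.

\textbf{Adaptive preconditioners}. Solvers rarely keep one metric. They combine diagonal scaling \cite{PC} with restarts and penalty updates \cite{PDLP,HPRLP}, and scalings can also be learned online \cite{ZGU}. The standard variable-metric theory \cite{CV} shows that sufficiently small changes do not destroy convergence. It does not say whether adaptation can improve the worst-case rate.

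\textbf{Reweighted least squares}. For norm minimization over an affine subspace, adaptation is known to help. The width reduction technique of Christiano et al.\ \cite{CKMST} solves $\ell_\infty$ regression to constant accuracy with about $d^{1/3}$ weighted least-squares problems instead of $d^{1/2}$; see also \cite{CMMP,EV}. For $\ell_p$ regression with $p>2$, the corresponding exponent is $(p-2)/(3p-2)$ \cite{AKPS}. These arguments use an objective function, which \eqref{pro} need not have. Related lower bounds are known for ball and proximal oracles of general convex functions \cite{Ball,ABJS} and for matrix--vector products \cite{KS}. We are not aware of one for the least-squares oracle itself.

We ask for the best residual attainable with $N$ evaluations of \eqref{oracle} when each $T$ may depend on all earlier answers. Put $\bar p=\min\{\max\{p,q\},\ln d\}$. Our results are the following.
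\begin{itemize}
\item Given $D$, an anchored PDHG method with adaptive diagonal preconditioners returns a point with KKT residual $\mathcal O(\bar pDd^\theta/N^{1+\theta})$, for $2\le N\le d$ and all maximally monotone $\cA,\cB$ (Theorems~\ref{thm-upper} and~\ref{thm-main}). Its subproblems may be solved with a constant relative error. For $p=\infty$ the bound is $\mathcal O(D\sqrt d\,\ln d/N^{3/2})$.

\item For $N\le d/36$, every deterministic method based on \eqref{oracle} has worst-case residual $\Omega(\bar p^{-1/2}Dd^\theta/N^{1+\theta})$ (Theorem~\ref{thm-lower}). The method may use dense matrices, full memory and unlimited computation between evaluations. Thus diagonal preconditioners are optimal up to a factor $\mathcal O(\bar p^{3/2})$.

\item Halpern-accelerated PDHG has worst-case residual at least $Dd^\theta/(2N)$ after $N$ steps, for every fixed preconditioner (Proposition~\ref{prop-fixed}).

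\item The regression exponents $1/3$ and $(p-2)/(3p-2)$ are optimal for deterministic algorithms that see the affine subspace only through weighted least squares (Corollary~\ref{cor-reg}).
\end{itemize}

The upper bound builds on several known ideas. Counting long steps by the progress they force is the principle of width reduction \cite{CKMST}. Potentials with reciprocal curvatures in two variables appear in the Bellman function of Nazarov and Treil \cite{NT} and in Sherman's area-convex regularizer \cite{Sherman}. The relative error test is of the type introduced in \cite{SS}, the averaging step uses the transportation formula of \cite{BSS}, and the restarts are related to recursive regularization \cite{AZ}. The lower bound uses a resisting oracle in the sense of \cite{NY}.

Section~\ref{sec-pre} defines the model and Section~\ref{sec-alg} states the algorithm. Section~\ref{sec-conv} proves the upper and lower bounds. Section~\ref{sec-app} treats ADMM and regression, and Section~\ref{sec-con} lists what remains open.

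\section{Notation and preliminaries}\label{sec-pre}

\noindent\textbf{Norms and residual:} Let $1/p+1/q=1$. For $w=(x,y)$ and $v=(v_1,v_2)$, set
\[
\|w\|=\max\{\|x\|_p,\|y\|_q\},\qquad \|v\|_*=\|v_1\|_q+\|v_2\|_p,\qquad
\res(w)=\inf\{\|v\|_*:v\in\cT w\}.
\]
For $T\succ0$ we write $\|x\|_T^2=\ip{x}{Tx}$. When $p\ge2$, we have $\theta=1/q-1/2$ and
\begin{equation}\label{norms}
\|x\|_p\le\|x\|_2\le d^\theta\|x\|_p,\qquad \|y\|_2\le\|y\|_q\le d^\theta\|y\|_2.
\end{equation}
The symbols $c_0$ and $C$ denote positive absolute constants, whose values may change between statements. The vectors $e_i$ form the standard basis, and $N_L$ is the normal cone operator of $L$.

\medskip
\noindent\textbf{Enlargements:} We write $\bar v\in\cT^\epsilon\bar w$ if $\ip{v-\bar v}{w-\bar w}\ge-\epsilon$ for all $(w,v)\in\gra\cT$.

\begin{definition}\label{def-model}
An \emph{$N$-query method} is a deterministic procedure that is given $d$, $p$ and $D$, makes at most $N$ evaluations of the form \eqref{oracle}, and returns a point $\hat w$. The choice of operator, of $T\succ0$ and of $c$, as well as $\hat w$, may depend arbitrarily on earlier answers. We let $\mathcal E_N(p,d)$ be the infimum, over such methods, of the supremum of $\res(\hat w)/D$ over all instances of \eqref{pro} that have a solution with $\|w^*\|\le D$.
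\end{definition}

Rescaling shows that $\mathcal E_N(p,d)$ does not depend on $D$. The substitution $(x,y)\mapsto(y,-x)$ preserves the form of \eqref{pro} and exchanges $p$ with $q$. Hence $\mathcal E_N(p,d)=\mathcal E_N(q,d)$, and it suffices to treat $p\ge2$.

\medskip
\noindent\textbf{Inexact PDHG steps:} For a diagonal matrix $M\succ0$, put
\[
\cM=\begin{pmatrix}2M&-I\\-I&2M^{-1}\end{pmatrix},\qquad
\cH=\begin{pmatrix}M&0\\0&M^{-1}\end{pmatrix}.
\]

\begin{definition}\label{def-step}
An \emph{inexact step} for $\cT$ at $z=(z_1,z_2)$, with metric $M$ and target $u=(u_1,u_2)$, is a pair $(w,v)\in\gra\cT$ such that
\begin{equation}\label{criterion}
\|v-u-\cM(z-w)\|_{\cH^{-1}}\le\tfrac12\|z-w\|_{\cH}.
\end{equation}
\end{definition}

The vector on the left of \eqref{criterion} consists of the residuals in the two PDHG subproblems
\[
x=(\cA+2M)^{-1}(2Mz_1-z_2+u_1),\qquad
y=(\cB+2M^{-1})^{-1}(2M^{-1}z_2+2x-z_1+u_2).
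\]
The criterion is therefore computable, and two exact queries always satisfy it. Since $\cH\preceq\cM\preceq3\cH$, every inexact step obeys
\begin{equation}\label{step}
\ip{v-u}{z-w}\ge\tfrac12\omega^2,\qquad \|v-u\|_{\cH^{-1}}\le\tfrac72\omega,
\qquad\text{where }\omega=\|z-w\|_{\cH}.
\end{equation}

\section{An inexact anchored PDHG method with adaptive diagonal preconditioners}\label{sec-alg}

Let $2\le p<\infty$. The state of the method is a vector $\pi=(\xi,\eta)\in\R^d\times\R^d$ of accumulated residuals. Define
\[
\varphi(t)=1+\frac{\sqrt{1+t^2}-1}{p-1},\qquad R_i(\pi)=\xi_i^2+\varphi(\eta_i)^{2p-2}\ge1,
\]
and
\begin{equation}\label{potential}
\Phi(\pi)=\frac1q\sum_{i=1}^d\big(R_i(\pi)^{q/2}-1\big),\qquad
M(\pi)=\diag\big(R_i(\pi)^{1-q/2}\big)\succeq I.
\end{equation}
Let $\cH(\pi)$ be the matrix $\cH$ built from $M(\pi)$. Fix $\delta=2^{-16}$.

\begin{algorithm}[H]
\caption{Anchored stage for an operator $\cT$ of the form \eqref{pro}}\label{alg-stage}
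\textbf{Input:} a level $\nu\in[1,d]$. Set $\mu=\delta/\nu$, $\pi^0=0$ and $k=0$.

\textbf{while} $\mu\sum_{j<k}\lambda_j<64$ \textbf{do}
\begin{enumerate}
\item Compute an inexact step $(w^k,v^k)$ at $z^k=\nabla\Phi(\pi^k)$, with metric $M(\pi^k)$ and target $-\mu\pi^k$.
\item Set $\omega_k=\|z^k-w^k\|_{\cH(\pi^k)}$ and $\lambda_k=1/(200\max\{1,\omega_k\})$.
\item Set $\pi^{k+1}=(1-\lambda_k\mu)\pi^k-\lambda_kv^k$, and increase $k$ by one.
\end{enumerate}
\textbf{Output:} $(\hat w,\hat v)=\sum_k\lambda_k(w^k,v^k)\big/\sum_k\lambda_k$.
\end{algorithm}

Step 3 is a Halpern-type step with anchor $\pi^0=0$ and weight $\lambda_k\mu$. For $p=2$ we have $\Phi(\pi)=\frac12\|\pi\|_2^2$ and $M(\pi)=I$. For $p>2$, the penalty grows on the coordinates where residuals have accumulated. Apart from its two subproblems, an iteration costs $\mathcal O(d)$ scalar operations.

The full method runs this stage on shifted and rescaled copies of the problem. Put
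\begin{equation}\label{ab}
a_\nu=7d^\theta\sqrt\nu,\qquad b_\nu=3p\,\nu^{1/p}.
\end{equation}

\begin{algorithm}[H]
\caption{Restarted method for \eqref{pro}}\label{alg-main}
\textbf{Input:} $D>0$ and an integer $S\ge0$ with $2^S\le d$. Set $\bar w=(\bar x,\bar y)=0$ and $\bar v=0$.

\textbf{for} $s=0,\dots,S$ \textbf{do}
\begin{enumerate}
\item Set $\nu=2^{S-s}$, $r_s=4^{-s}D$, $\alpha_s=4r_sa_\nu/\nu$ and $\alpha_s'=4r_sb_\nu/\nu$.
\item Run Algorithm~\ref{alg-stage} at level $\nu$ on the operator $\cT_s$ formed as in \eqref{pro} from
\[
\cA_sx=\frac{\cA(\bar x+\alpha_sx)+\bar y-\bar v_1}{\alpha_s'},\qquad
\cB_sy=\frac{\cB(\bar y+\alpha_s'y)-\bar x-\bar v_2}{\alpha_s}.
\]
\item Add $(\alpha_s\hat x,\alpha_s'\hat y)$ to $\bar w$, and add $(\alpha_s'\hat v_1,\alpha_s\hat v_2)$ to $\bar v$.
\end{enumerate}
\textbf{Output:} an inexact step $(w,v)$ for $\cT$ at $\bar w$, with metric $d^{-\theta}I$ and target $\bar v$.
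\end{algorithm}

A resolvent of $\cA_s$ or $\cB_s$ with a diagonal matrix is one query \eqref{oracle} with a diagonal matrix.

\section{Convergence analysis}\label{sec-conv}

\subsection{Convergence rate}

In this subsection $2\le p<\infty$. We begin with the properties of the potential.

\begin{lemma}\label{lem-pot}
The function $\Phi$ is smooth, convex and nonnegative, with $\Phi(0)=0$. Moreover:
\begin{itemize}
\item[(i)] If $\|h\|_{\cH(\pi)^{-1}}\le\frac14$, then $\Phi(\pi+h)\le\Phi(\pi)+\ip{\nabla\Phi(\pi)}{h}+3\|h\|^2_{\cH(\pi)^{-1}}$.
\item[(ii)] If $t\ge1$, $\Phi(\pi)\le t$ and $\Phi(\pi')\le t$, then $\|\pi\|_{\cH(\pi')^{-1}}\le4t$.
\item[(iii)] If $\nu\in[1,d]$, $t\ge1$ and $\Phi(\pi)\le t\nu$, then $\|\xi\|_q\le ta_\nu$ and $\|\eta\|_p\le tb_\nu$.
\end{itemize}
\end{lemma}

\begin{proof}
The function $\varphi^{p-1}$ is positive and convex. Hence $R_i^{1/2}$, the Euclidean norm of $(\xi_i,\varphi(\eta_i)^{p-1})$, is convex, and so is its $q$th power. The other preliminary claims are immediate.

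\emph{Statement (i).} Fix $i$. Write $m=R_i(\pi)^{1-q/2}$, and let $(h_1,h_2)$ be the increment of $(\xi_i,\eta_i)$. Since $m\ge1$, we have $|h_2|\le\frac14$. The bounds $|\varphi'|\le1/(p-1)$ and $\varphi\varphi''\le1/(p-1)$ give
\[
(\varphi^{2p-2})''=(2p-2)\varphi^{2p-4}\big[(2p-3)(\varphi')^2+\varphi\varphi''\big]\le6\varphi^{2p-4}.
\]
For $|t-\eta_i|\le\frac14$,
\[
\varphi(t)^{2p-4}\le\Big(1+\frac1{4(p-1)}\Big)^{2p-4}\varphi(\eta_i)^{2p-4}
\le2R_i(\pi)^{(p-2)/(p-1)}=2m^2.
\]
Thus $R_i(\pi+h)-R_i(\pi)\le\ip{\nabla R_i(\pi)}{h}+h_1^2+6m^2h_2^2$. By concavity of $R\mapsto R^{q/2}$, the $i$th term of $\Phi$ increases by at most $1/(2m)$ times this quantity. Its gradient is $\nabla R_i/(2m)$, so the remainder is at most $h_1^2/(2m)+3mh_2^2$. Summing over $i$ proves (i).

\emph{Statement (ii).} Put $\sigma_i=R_i(\pi)^{q/2}-1$, so that $\sum_i\sigma_i=q\Phi(\pi)\le2\Phi(\pi)$. Let $u_i=\varphi(\eta_i)-1$. Then
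\begin{equation}\label{sigma}
\sigma_i\ge(1+u_i)^p-1\ge pu_i+\tfrac{p(p-1)}2u_i^2=\tfrac q2\eta_i^2,
\qquad \xi_i^2\le R_i(\pi)-1\le2\sigma_i+\sigma_i^2.
\end{equation}
Hence $\|\eta\|_2^2\le2t$ and $\|\xi\|_2^2\le8t^2$. Since $1-q/2\le q/2$, the diagonal entries of $M(\pi')$ lie in $[1,1+2t]\subseteq[1,3t]$. Therefore $\|\pi\|^2_{\cH(\pi')^{-1}}\le8t^2+6t^2\le16t^2$.

\emph{Statement (iii).} Convexity gives $\Phi(\pi/t)\le\nu$, so we may assume $t=1$. Then $\sum_i\sigma_i\le2\nu$. If $\sigma_i\le1$, then $\xi_i^2\le3\sigma_i$. Otherwise $|\xi_i|^q\le1+\sigma_i\le2\sigma_i$. By \eqref{norms} and $\nu\le d$,
\[
\|\xi\|_q\le d^\theta\sqrt{6\nu}+(4\nu)^{1/q}\le a_\nu.
\]
If $|\eta_i|\le2$, then \eqref{sigma} gives $|\eta_i|^p\le2^{p-1}\sigma_i$. Otherwise $u_i\ge|\eta_i|/(2p)$, and $\sigma_i\ge u_i^p$. In both cases $|\eta_i|^p\le(2p)^p\sigma_i$. Thus $\|\eta\|_p\le2p(2\nu)^{1/p}\le b_\nu$.
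\end{proof}

One stage divides the enlargement parameter by eight, at the cost of a small residual.

\begin{proposition}[One stage]\label{prop-stage}
Let $\nu\in[1,d]$. Suppose that $0\in\cT^\delta w^\circ$ for some $w^\circ=(x^\circ,y^\circ)$ with $\|x^\circ\|_p\le\nu/(4a_\nu)$ and $\|y^\circ\|_q\le\nu/(4b_\nu)$. Then Algorithm~\ref{alg-stage} stops after at most $2^{30}\nu$ steps, and
\[
\hat v\in\cT^{\delta/8}\hat w,\qquad
\|\hat v_1\|_q\le10\delta a_\nu/\nu,\qquad
\|\hat v_2\|_p\le10\delta b_\nu/\nu.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: descent.} Put $g^k=v^k+\mu\pi^k$ and $\cH_k=\cH(\pi^k)$, so that $\pi^{k+1}=\pi^k-\lambda_kg^k$. By \eqref{step} and the choice of $\lambda_k$,
\[
\|\lambda_kg^k\|_{\cH_k^{-1}}\le\tfrac14,\qquad
3\|\lambda_kg^k\|^2_{\cH_k^{-1}}\le\tfrac14\lambda_k\omega_k^2,\qquad
\ip{g^k}{z^k}\ge\ip{g^k}{w^k}+\tfrac12\omega_k^2.
\]
Lemma~\ref{lem-pot}(i) therefore gives
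\begin{equation}\label{descent}
\Phi(\pi^{k+1})\le\Phi(\pi^k)-\lambda_k\ip{g^k}{w^k}-\tfrac14\lambda_k\omega_k^2.
\end{equation}

\emph{Step 2: boundedness.} Set $\Psi_k=\Phi(\pi^k)-\ip{\pi^k}{w^\circ}$ and $P_k=\ip{\pi^k}{z^k-w^\circ}$. By Lemma~\ref{lem-pot}(iii), $\ip{\pi}{w^\circ}\le\frac12\max\{\nu,\Phi(\pi)\}$ for every $\pi$. Together with convexity, this yields
\begin{equation}\label{PPsi}
P_k\ge\Psi_k\ge\tfrac12\Phi(\pi^k)-\tfrac12\nu\ge-\tfrac12\nu.
\end{equation}
We claim that $\Psi_k\le2\nu$, and hence $\Phi(\pi^k)\le5\nu$, for all $k$. This holds for $k=0$. If it holds for $k$, then $\mu\|\pi^k\|_{\cH_k^{-1}}\le20\delta$ by Lemma~\ref{lem-pot}(ii). The hypothesis $0\in\cT^\delta w^\circ$ gives
\[
\ip{g^k}{w^k-w^\circ}\ge-\delta+\mu P_k-20\delta\omega_k\ge-2\delta+\mu P_k-\tfrac18\omega_k^2,
\]
where we used $800\delta^2\le\delta$. Inserting this in \eqref{descent}, we obtain
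\begin{equation}\label{descent2}
\Psi_{k+1}\le\Psi_k-\lambda_k\mu P_k+2\lambda_k\delta-\tfrac18\lambda_k\omega_k^2.
\end{equation}
Since $P_k\ge\Psi_k$ and $\delta=\mu\nu$, it follows that $\Psi_{k+1}\le(1-\lambda_k\mu)\Psi_k+2\lambda_k\mu\nu\le2\nu$. This proves the claim.

\emph{Step 3: number of steps.} Suppose that $n$ steps have been made, and let $\Lambda=\sum_{k<n}\lambda_k$. Summing \eqref{descent2} gives
\begin{equation}\label{summed}
\mu\sum_{k<n}\lambda_kP_k+\frac18\sum_{k<n}\lambda_k\omega_k^2\le\frac\nu2+2\delta\Lambda.
\end{equation}
By \eqref{PPsi}, $\sum_{k<n}\lambda_k\omega_k^2\le4\nu+20\delta\Lambda$. Every step satisfies $\lambda_k(1+\omega_k^2)\ge1/200$, and the loop condition ensures $\Lambda\le65\nu/\delta$. Hence
\[
n\le200(\Lambda+4\nu+20\delta\Lambda)\le2^{30}\nu.
\]
From now on $n$ is the final count, so that $\mu\Lambda\ge64$. We write $\E$ for the average over $k<n$ with weights $\lambda_k/\Lambda$.

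\emph{Step 4: the residual.} Let $\hat\pi=\E\pi^k$. Since $\E g^k=-\pi^n/\Lambda$, we have $\hat v=-\pi^n/\Lambda-\mu\hat\pi$. Both $\Phi(\pi^n)$ and $\Phi(\hat\pi)$ are at most $5\nu$. Lemma~\ref{lem-pot}(iii) and $1/\Lambda\le\mu$ give the stated bounds on $\hat v$.

\emph{Step 5: the enlargement.} Let $\epsilon=\E\ip{v^k-\hat v}{w^k}$. For $(w,v)\in\gra\cT$, monotonicity gives
\[
0\le\E\ip{v-v^k}{w-w^k}=\ip{v-\hat v}{w-\hat w}+\epsilon.
\]
So $\hat v\in\cT^\epsilon\hat w$, and it remains to bound $\epsilon$. Write $v^k-\hat v=g^k+\chi^k$ with $\chi^k=\pi^n/\Lambda+\mu(\hat\pi-\pi^k)$. Then
\begin{equation}\label{three}
\epsilon=\E\ip{g^k}{w^k}+\E\ip{\chi^k}{z^k}+\E\ip{\chi^k}{w^k-z^k}.
\end{equation}
By \eqref{descent}, the first term is at most $-\Phi(\pi^n)/\Lambda-\frac14\E\omega_k^2$. For the second term, convexity gives
\[
\E\ip{\hat\pi-\pi^k}{z^k}\le\Phi(\hat\pi)-\E\Phi(\pi^k)\le0,\qquad
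\ip{\pi^n}{z^k}\le\Phi(\pi^n)+P_k-\Psi_k.
\]
Also $\E P_k\le3\nu$ by \eqref{summed}, and $\Psi_k\ge-\nu/2$. The second term is thus at most $(\Phi(\pi^n)+4\nu)/\Lambda$. For the third term, Lemma~\ref{lem-pot}(ii) gives $\|\chi^k\|_{\cH_k^{-1}}\le20\nu(1/\Lambda+2\mu)\le60\delta$. Substituting the three bounds in \eqref{three}, we get
\[
\epsilon\le\frac{4\nu}\Lambda+\E\Big(60\delta\omega_k-\frac14\omega_k^2\Big)
\le\frac\delta{16}+3600\delta^2\le\frac\delta8.\qedhere
\]
\end{proof}

\begin{theorem}[Convergence rate]\label{thm-upper}
Let $2\le p<\infty$ and $2^S\le d$. Suppose that $\cA$ and $\cB$ are maximally monotone and that \eqref{pro} has a solution with $\|w^*\|\le D$. Then Algorithm~\ref{alg-main} makes at most $2^{31+S}$ inexact steps and returns $v\in\cT w$ with
\[
\|v\|_*\le105\,p\,D\,\frac{d^\theta}{2^{S(1+\theta)}}.
\]
\end{theorem}

\begin{proof}
For $\nu=2^{S-s}$, let $\kappa_s=a_\nu b_\nu/\nu^2=21p\,d^\theta\nu^{-1-\theta}$. Then $\alpha_s\alpha_s'=16r_s^2\kappa_s$. Since $0\le\theta\le\frac12$,
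\begin{equation}\label{ratios}
\alpha_s\alpha_s'\le8\,\alpha_{s+1}\alpha_{s+1}',\qquad r_{s+1}\kappa_{s+1}\le2^{-1/2}r_s\kappa_s.
\end{equation}
At stage $s$, the points $(\tilde w,\tilde v)\in\gra\cT_s$ correspond to the points $(w,v)\in\gra\cT$ through
\[
w=\bar w+(\alpha_s\tilde x,\alpha_s'\tilde y),\qquad v=\bar v+(\alpha_s'\tilde v_1,\alpha_s\tilde v_2).
\]
This map multiplies pairings of differences by $\alpha_s\alpha_s'$.

Proposition~\ref{prop-stage} applies at stage $0$ with $w^\circ=(x^*/\alpha_0,y^*/\alpha_0')$. If it applies at stage $s$, the updated pair satisfies $\bar v\in\cT^{\epsilon_s}\bar w$ with $\epsilon_s=\alpha_s\alpha_s'\delta/8$. By \eqref{ratios}, this gives $0\in\cT_{s+1}^\delta0$, so the proposition applies at stage $s+1$ with $w^\circ=0$. It therefore applies at every stage. The step count follows, and stage $s$ changes $\bar v$ by at most $80\delta r_s\kappa_s\le r_s\kappa_s$ in the norm $\|\cdot\|_*$.

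For the last step, $M=d^{-\theta}I$, and \eqref{norms} gives
\begin{equation}\label{lastnorm}
\|g\|_*\le\sqrt{2d^\theta}\,\|g\|_{\cH^{-1}}\qquad\text{for all }g.
\end{equation}
By \eqref{step} and $\bar v\in\cT^{\epsilon_S}\bar w$, we have $\omega^2\le2\epsilon_S=4\delta r_S^2\kappa_S$. Since $d^\theta\le\kappa_S$, it follows that $\|v-\bar v\|_*\le7\sqrt{2\delta}\,r_S\kappa_S\le r_S\kappa_S$. Finally, by \eqref{ratios},
\[
\|v\|_*\le r_S\kappa_S+\sum_{s=0}^Sr_s\kappa_s\le5r_0\kappa_0.\qedhere
\]
\end{proof}

\subsection{Lower bounds}

We first show that no fixed preconditioner gives this rate to the Halpern-accelerated PDHG method of \cite{YLHLT}. We use the classical fact that the Banach--Mazur distance between $\ell_p^d$ and $\ell_2^d$ equals $d^\theta$ \cite{TJ}.

\begin{proposition}[Fixed preconditioners]\label{prop-fixed}
Let $T_1,T_2\succ0$ be such that $\mathcal G=\left(\begin{smallmatrix}T_1&-I\\-I&T_2\end{smallmatrix}\right)\succeq0$. Let $\rho\in(0,2]$ and $\beta_k\in[0,1]$. Starting from $w^0=0$, set
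\[
\bar w^{k+1}=(\mathcal G+\cT)^{-1}\mathcal Gw^k,\qquad
w^{k+1}=\beta_kw^0+(1-\beta_k)\big[(1-\rho)w^k+\rho\bar w^{k+1}\big].
\]
For every $N\ge1$, there is an instance with $\|w^*\|\le D$ on which $\res(\bar w^k)\ge Dd^\theta/(2N)$ for $1\le k\le N$.
\end{proposition}

\begin{proof}
We have $T_1\succeq T_2^{-1}$. Either some $\xi$ with $\|\xi\|_q=1$ satisfies $\|\xi\|^2_{T_1^{-1}}\le d^{-\theta}$, or some $\eta$ with $\|\eta\|_p=1$ satisfies $\|\eta\|^2_{T_2^{-1}}\le d^{-\theta}$. Otherwise, duality would give $d^{-\theta}\|x\|_p^2<\|x\|_{T_1}^2<d^\theta\|x\|_p^2$ for all $x\ne0$, contradicting the value of the Banach--Mazur distance.

In the first case, let $t=Dd^\theta/(2N)$, $\cA=t\,\partial|\ip{\xi}{\cdot}-D|$ and $\cB=N_{\{0\}}$. There is a solution $(x^*,0)$ with $\|x^*\|_p=D$. All $y$-iterates vanish, and $|\ip{\xi}{\bar x^{k+1}-x^k}|\le td^{-\theta}$. By induction, $|\ip{\xi}{x^k}|\le2ktd^{-\theta}$, and so $|\ip{\xi}{\bar x^k}|\le(2k-1)td^{-\theta}<D$ for $k\le N$. Thus $\cA\bar x^k=\{-t\xi\}$ and $\res(\bar w^k)\ge t$. In the second case, take $\cA=N_{\{0\}}$ and $\cB=t\,\partial|\ip{\eta}{\cdot}-D|$, and argue in the same way.
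\end{proof}

We now turn to arbitrary methods. The hard instances are
\begin{equation}\label{hard}
\cA=N_{L_1},\qquad \cB=N_{L_2}^{-1},\qquad L_1=h+U_1,\qquad L_2=U_2,
\end{equation}
where $U_1,U_2$ are linear subspaces. Every $x^*\in L_1\cap L_2$ gives a solution $(x^*,0)$. Let $P_U^M$ denote the projection onto $U$ in the norm $\|\cdot\|_M$. Then
\[
(\cA+T)^{-1}c=h+P^T_{U_1}(T^{-1}c-h),\qquad
(\cB+T)^{-1}c=T^{-1}\big(c-P_{U_2}^{T^{-1}}c\big).
\]
So each query amounts to asking for one vector $P^M_{U_j}c$, with $j\in\{1,2\}$ and $M\succ0$.

The adversary keeps subspaces $V_j,W_j$ and commits only to $V_j\subseteq U_j\subseteq W_j^\perp$. It also keeps vectors $x,y$. With $x^{(1)}=x-h$ and $x^{(2)}=x$, it maintains, for a fixed $\gamma>0$,
\begin{equation}\label{inv}
V_j\perp W_j,\quad x^{(j)}\perp W_j,\quad y\perp V_j\quad(j=1,2),\qquad
\ip xy=0,\qquad\ip hy=\gamma.
\end{equation}
Thus $x$ can still be made a common point of $L_1$ and $L_2$, while $y$ separates their revealed parts $h+V_1$ and $V_2$. The next lemma shows what it costs to preserve both properties through one query.

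\begin{lemma}[Answering one query]\label{lem-answer}
Assume \eqref{inv}, and let $(j,M,c)$ be a query with $\dim(V_j+W_j)\le d-3$. Put
\[
\mathcal P=V_1+V_2+\operatorname{span}\{x,h,c\},\quad
\mathcal D=W_1+W_2+\R y,\quad
F=(\mathcal P+M\mathcal P+\mathcal D+M^{-1}\mathcal D)^\perp.
\]
Suppose that
\begin{equation}\label{fresh}
u,u'\in F,\qquad\ip u{u'}=0,\qquad\|u\|_M\|u'\|_{M^{-1}}\ge2\gamma.
\end{equation}
Then $V_j$ and $W_j$ can each be enlarged by at most one dimension so that \eqref{inv} holds for $x+u$ and $y+u'$, and so that $P_U^Mc$ is the same for all subspaces $U$ with $V_j\subseteq U\subseteq W_j^\perp$.
\end{lemma}

\begin{proof}
Since $u$ and $u'$ are orthogonal to $\mathcal P+\mathcal D$ and to each other, \eqref{inv} holds for $x+u$ and $y+u'$ before the enlargement. Apply $M^{1/2}$ to $\mathcal P$, $u$ and $U$, and apply $M^{-1/2}$ to $\mathcal D$ and $u'$. This preserves all pairings in \eqref{inv}, and the images of $u,u'$ are orthogonal to the images of $\mathcal P$ and $\mathcal D$. We may therefore assume $M=I$.

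Let $H=(V_j+W_j)^\perp$, and let $x_H,y_H,c_H$ be the orthogonal projections of $x^{(j)},y,c$ onto $H$. By \eqref{inv}, $|\ip{x_H}{y_H}|=|\ip{x^{(j)}}y|\le\gamma$. For all real $s,t$,
\[
\|s(x_H+u)+t(y_H+u')\|_2^2-\|sx_H-ty_H\|_2^2
=s^2\|u\|_2^2+t^2\|u'\|_2^2+4st\ip{x_H}{y_H}\ge0.
\]
Hence the linear functional $s(x_H+u)+t(y_H+u')\mapsto\ip{sx_H-ty_H}{c_H}$, defined on a plane in $H$, has norm at most $\|c_H\|_2$. Since $\dim H\ge3$, it is represented by some $\zeta\in H$ with $\|\zeta\|_2=\|c_H\|_2$. Put
\[
\xi=\tfrac12(c_H+\zeta),\qquad\eta=\tfrac12(c_H-\zeta).
\]
Then $\ip\xi\eta=0$, $\ip{x^{(j)}+u}\eta=0$ and $\ip\xi{y+u'}=0$. Add $\xi$ to $V_j$ and $\eta$ to $W_j$. This preserves \eqref{inv}. As $c_H=\xi+\eta$, the vector $c$ now lies in $V_j+W_j$. Its projection onto any admissible $U$ is its component in $V_j$.
\end{proof}

For every $M$, condition \eqref{fresh} can be met with $\gamma$ of order $\sqrt d$ by a vector $u$ that resembles a random sign vector and a vector $u'$ that resembles a coordinate vector. Sums of the former grow slowly in $\ell_p$, and sums of the latter grow slowly in $\ell_q$.

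\begin{theorem}[Lower bound]\label{thm-lower}
Let $2\le p\le\infty$ and $1\le N\le d/36$, and put $\varepsilon_N=\bar p^{-1/2}d^\theta N^{-1-\theta}$. For every deterministic $N$-query method, there is an instance \eqref{hard} with a point $x^*\in L_1\cap L_2$, $\|x^*\|_p\le D$, on which the output $\hat w=(\hat x,\hat y)$ satisfies:
\begin{itemize}
\item[(i)] if $\hat x\in L_1$, then $\dist_p(\hat x,L_2)\ge c_0\varepsilon_ND$;
\item[(ii)] $\res(\hat w)\ge c_0\varepsilon_ND$;
\item[(iii)] $\dist_p(\hat x,L_1)+\dist_p(\hat x,L_2)\ge c_0\min\{1,\varepsilon_N\}D$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\gamma=\sqrt d/16$, $X=C_1\sqrt{N\bar p}\,d^{1/p}$ and $Y=21N^{1/q}$, where the absolute constant $C_1$ is fixed in Step 2. By rescaling we may take $D=2X$. We may also assume that exactly $N$ queries are made. Start with $V_j=W_j=\{0\}$, $x=0$, $y=e_1$ and $h=\gamma e_1$. We describe a randomized adversary with finitely many outcomes and then select one outcome.

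\emph{Step 1: the increments.} At each query, $\dim\mathcal P\le N+2$ and $\dim\mathcal D\le N$. So $F$ has codimension at most $4N+4$, and $\dim(V_j+W_j)\le d-3$. Let $\Pi$ be the Euclidean projector onto $F$, and put $\tau=\tr(\Pi M\Pi)>0$.

For $\sigma$ uniform on $\{-1,1\}^d$, the variable $\|\Pi\sigma\|_M^2$ has mean $\tau$ and second moment at most $3\tau^2$. By the Paley--Zygmund inequality, the symmetric set
\[
\Sigma=\{\sigma:\|\Pi\sigma\|_M^2\ge\tau/8\}
\]
has probability at least $(7/8)^2/3>1/4$. Draw $\sigma$ uniformly from $\Sigma$, and put $u=\Pi\sigma$. The rows of $\Pi$ have Euclidean norm at most one. Hence, conditionally on the past, each coordinate of $u$ satisfies
\begin{equation}\label{mgf}
\E\exp(tu_i)=1+\E(\cosh(tu_i)-1)\le1+4(e^{t^2/2}-1)\le e^{2t^2}\qquad(t\in\R).
\end{equation}

Let $\Pi'$ be the Euclidean projector onto $F\cap u^\perp$. Then $\sum_i\|(I-\Pi')e_i\|_2^2\le9N$ and $\sum_i\|\Pi'e_i\|_M^2\le\tau$. Each of the inequalities
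\begin{equation}\label{index}
\|(I-\Pi')e_i\|_2^2\le18N/d,\qquad\|\Pi'e_i\|_M^2\le2\tau/d
\end{equation}
holds for more than half of the indices. Choose an index $i$ that satisfies both, and put $u'=\pm\Pi'e_i$ with an independent uniform sign. Since $18N/d\le\frac12$, we have $\frac12\le\|u'\|_2^2\le\|u'\|_M\|u'\|_{M^{-1}}$. Therefore
\[
\|u\|_M\|u'\|_{M^{-1}}\ge\sqrt{\frac\tau8}\cdot\frac12\sqrt{\frac d{2\tau}}=2\gamma.
\]
The adversary answers the query and updates its state by Lemma~\ref{lem-answer}.

\emph{Step 2: the size of $x$ and $y$.} After $N$ queries, \eqref{mgf} gives $\E\exp(tx_i)\le e^{2Nt^2}$. Hence $(\E|x_i|^{\bar p})^{1/\bar p}\le C\sqrt{N\bar p}$. Since $2\le\bar p\le p$ and $d^{1/\bar p}\le e\,d^{1/p}$, a suitable choice of $C_1$ gives $\E\|x\|_p\le\E\|x\|_{\bar p}\le X/3$.

With the signs, indices and projectors of the successive queries, write $y=e_1+y'-y''$, where
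\[
y'=\sum_{k=1}^N\pm e_{i_k},\qquad y''=\sum_{k=1}^N\pm(I-\Pi_k')e_{i_k}.
\]
Both are sums of martingale differences. Thus $\E\|y'\|_2^2=N$, and $\E\|y''\|_2^2\le18N^2/d$ by \eqref{index}. The vector $y'$ has at most $N$ nonzero entries. By \eqref{norms} and $N\le d$,
\[
\E\|y\|_q\le1+N^\theta\sqrt N+d^\theta\sqrt{18}\,Nd^{-1/2}\le7N^{1/q}=Y/3.
\]
By Markov's inequality, some outcome has both $\|x\|_p\le X$ and $\|y\|_q\le Y$. Fix this outcome, and let $\hat w$ be the method's output on it.

\emph{Step 3: completing the instance.} Let $F_0$ be the orthogonal complement of the span of $V_1,V_2,W_1,W_2,x,y,h,\hat x$. Its dimension is at least $d-2N-4\ge d/2$. An extreme point $u$ of $F_0\cap[-1,1]^d$ has at least $d/2$ coordinates of modulus one, so $\|u\|_2^2\ge d/2$. Define
\[
x^*=x+Xd^{-1/p}u,\qquad
\tilde y=y+\frac{\gamma\,d^{1/p}}{X\|u\|_2^2}\,u,\qquad
U_1=V_1+\R(x^*-h),\qquad U_2=V_2+\R x^*.
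\]
Then $\|x^*\|_p\le2X=D$, $\|\tilde y\|_q\le Y+2\gamma/X$ and $x^*\in L_1\cap L_2$. By \eqref{inv}, $V_j\subseteq U_j\subseteq W_j^\perp$. All answers given are therefore correct for this instance, and the method returns $\hat w$ on it.

Moreover, \eqref{inv} gives $y\perp U_2$ and $\tilde y\perp U_1$. Since $u$ is orthogonal to $\hat x$ and $h$, H\"older's inequality yields
\begin{equation}\label{distances}
\dist_p(\hat x,L_2)\ge\frac{|\ip{\hat x}y|}Y,\qquad
\dist_p(\hat x,L_1)\ge\frac{|\ip{\hat x}y-\gamma|}{Y+2\gamma/X}.
\end{equation}
Note that $\gamma/(XY)$ is an absolute constant times $\varepsilon_N$. If $\hat x\in L_1$, then \eqref{distances} forces $\ip{\hat x}y=\gamma$, and so $\dist_p(\hat x,L_2)\ge\gamma/Y$. This is (i). If $v\in\cT\hat w$, then $\hat x\in L_1$ and $v_2\in L_2-\hat x$, so (ii) follows from (i). Finally, the two distances in \eqref{distances} sum to at least $\gamma/(Y+2\gamma/X)$, which gives (iii).
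\end{proof}

Statement (iii) shows that, when $\varepsilon_N\le1$, the bound does not depend on requiring exact membership in a domain. We can now combine the two halves of the analysis.

\begin{theorem}[Optimal rate]\label{thm-main}
Let $1\le p\le\infty$ and $2\le N\le d/36$. For the deterministic methods of Definition~\ref{def-model},
\[
\frac{c_0}{\sqrt{\bar p}}\cdot\frac{d^\theta}{N^{1+\theta}}\;\le\;\mathcal E_N(p,d)\;\le\;C\bar p\cdot\frac{d^\theta}{N^{1+\theta}}.
\]
The upper bound uses only diagonal matrices, and holds whenever $d\ge8$ and $2\le N\le d$.
\end{theorem}

\begin{proof}
By symmetry, assume $p\ge2$. The lower bound is Theorem~\ref{thm-lower}(ii).

For the upper bound, first let $p\le\ln d$. If $N\ge2^{32}$, apply Theorem~\ref{thm-upper} with exact steps and the largest $S$ such that $2^{32+S}\le N$. If $N<2^{32}$, take one exact step $(w,v)$ at $0$, with metric $d^{-\theta}I$ and target $0$. Then $v=-\cM w$, and monotonicity gives
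\[
\|w\|_{\cH}^2\le-\ip vw\le-\ip v{w^*}\le3\|w\|_{\cH}\|w^*\|_{\cH}.
\]
Since $\|w^*\|_{\cH}^2\le2d^\theta D^2$, inequality \eqref{lastnorm} yields $\|v\|_*\le18d^\theta D$. This suffices for bounded $N$.

If $p>\ln d$, apply the case just proved with the exponent $\bar p=\ln d$ and the bound $eD$. The $\ell_p$ and $\ell_{\bar p}$ norms differ by a factor of at most $e$, as do their duals, and $(d/N)^{1/2-1/\bar p}\le(d/N)^\theta$.
\end{proof}

\section{Applications}\label{sec-app}

\subsection{Two-block convex programs}\label{sec-admm}

Consider
\begin{equation}\label{twoblock}
\min\{f(s)+g(t):As+Bt=c\},\qquad c\in\R^d,
\end{equation}
where $f,g$ are closed proper convex functions on Euclidean spaces and $A,B$ are injective linear maps. The subproblems of ADMM with a diagonal penalty $M\succ0$ have the form
\begin{equation}\label{admmsub}
\min_s\ f(s)+\tfrac12\|As-u\|_M^2,\qquad\min_t\ g(t)+\tfrac12\|Bt-u\|_M^2.
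\end{equation}

\begin{corollary}[KKT residual in the maximum norm]
Suppose that \eqref{twoblock} has a KKT point $(s^*,t^*,y^*)$, and that a bound $D\ge\max\{\|As^*\|_\infty,\|y^*\|_1\}$ is known. Let $d\ge8$ and $2\le N\le d$. By solving at most $N$ subproblems \eqref{admmsub}, one can compute $s,t,y,y'$ with $-A^*y'\in\partial f(s)$, $-B^*y\in\partial g(t)$ and
\[
\|As+Bt-c\|_\infty+\|y-y'\|_1\le C\,\frac{D\sqrt d\,\ln d}{N^{3/2}}.
\]
\end{corollary}

\begin{proof}
Define
\[
\cA x=\{\xi:A^*\xi\in\partial f(s)\text{ for some $s$ with }As=x\},\qquad
\cB y=\{c-Bt:-B^*y\in\partial g(t)\}.
\]
Both operators are monotone. We have $(\cA+T)^{-1}z=As$, where $s$ solves the first problem in \eqref{admmsub} with $M=T$ and $u=T^{-1}z$. Likewise $(\cB+T)^{-1}z=T^{-1}(Bt+z-c)$, where $t$ solves the second problem with $M=T^{-1}$ and $u=c-z$. These problems are solvable by injectivity, so both operators are maximal by Minty's theorem. The pair $(As^*,y^*)$ solves \eqref{pro}. Apply Theorem~\ref{thm-main} with $p=\infty$. The last two subproblems supply $s,t,y,y'$, and the returned residual is $v=(y-y',\,c-Bt-As)$.
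\end{proof}

\subsection{Regression by weighted least squares}

The $\ell_p$ regression problem is $\min\{\|x\|_p:x\in L\}$ for an affine subspace $L\subseteq\R^d$. A \emph{least-squares query} specifies $M\succ0$ and $c$, and receives the minimizer of $\|x-c\|_M$ over $L$.

\begin{corollary}[Optimal exponents]\label{cor-reg}
Let $2<p\le\infty$, $d\ge36$ and $\Gamma\ge1$. Suppose that a deterministic algorithm accesses $L$ only through at most $N$ least-squares queries, and always returns $\hat x\in L$ with $\|\hat x\|_p\le\Gamma\min_{x\in L}\|x\|_p$. Then
\[
N\ge c_0\Big(\frac{d^\theta}{\Gamma\sqrt{\bar p}}\Big)^{1/(1+\theta)}.
\]
For fixed $\Gamma$, this is $\Omega(d^{(p-2)/(3p-2)})$ for each fixed $p<\infty$, and $\Omega((d/\ln d)^{1/3})$ for $p=\infty$.
\end{corollary}

\begin{proof}
The claim is trivial if $N>d/36$. Otherwise, run the algorithm on $L=L_1$ and apply Theorem~\ref{thm-lower}(i). Since $0\in L_2$, we get $\|\hat x\|_p\ge c_0\varepsilon_ND$. The optimal value is at most $\|x^*\|_p\le D$. Hence $\Gamma\ge c_0\varepsilon_N$, which rearranges to the claim.
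\end{proof}

These are the exponents attained in \cite{CKMST,CMMP,EV,AKPS}. An algorithm with a smaller exponent must use randomization, or information about $L$ beyond its weighted projections.

\section{Conclusions}\label{sec-con}

For $2\le N\le d/36$ and a known bound $D$, the optimal KKT residual of deterministic splitting methods with adaptive symmetric positive definite preconditioners is $Dd^\theta/N^{1+\theta}$, up to factors depending only on $\bar p$. Up to the same factors, adaptation gains $N^\theta$ over Halpern-accelerated PDHG with its best fixed preconditioner. Diagonal matrices achieve this gain, and dense matrices cannot improve on it.

The bounds count resolvent evaluations and ignore the cost of refactorizing after a change of metric. The absolute constants in the upper bound are large, and we make no claim about practical performance. Three questions remain open: whether the lower bound holds for randomized methods, what the exact logarithmic factor is at $p=\infty$, and whether the rate can be attained without knowing $D$.

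\begin{thebibliography}{99}\small

\bibitem{ABJS} D.~Adil, B.~Bullins, A.~Jambulapati and A.~Sidford. Convex optimization with $p$-norm oracles. Preprint, 2024.

\bibitem{AKPS} D.~Adil, R.~Kyng, R.~Peng and S.~Sachdeva. Iterative refinement for $\ell_p$-norm regression. In \emph{SODA}, 2019.

\bibitem{AZ} Z.~Allen-Zhu. How to make the gradients small stochastically: even faster convex and nonconvex SGD. In \emph{NeurIPS}, 2018.

\bibitem{PDLP} D.~Applegate, M.~D\'iaz, O.~Hinder, H.~Lu, M.~Lubin, B.~O'Donoghue and W.~Schudy. Practical large-scale linear programming using primal-dual hybrid gradient. In \emph{NeurIPS}, 2021.

\bibitem{BSS} R.~S. Burachik, C.~A. Sagastiz\'abal and B.~F. Svaiter. $\varepsilon$-enlargements of maximal monotone operators: theory and applications. In \emph{Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods}, Kluwer, 1999.

\bibitem{Ball} Y.~Carmon, A.~Jambulapati, Q.~Jiang, Y.~Jin, Y.~T. Lee, A.~Sidford and K.~Tian. Acceleration with a ball optimization oracle. In \emph{NeurIPS}, 2020.

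\bibitem{CP} A.~Chambolle and T.~Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. \emph{J. Math. Imaging Vision}, 40:120--145, 2011.

\bibitem{HPRLP} K.~Chen, D.~Sun, Y.~Yuan, G.~Zhang and X.~Zhao. HPR-LP: an implementation of an HPR method for solving linear programming. arXiv:2408.12179, 2024.

\bibitem{CSYZZ} K.~Chen, D.~Sun, Y.~Yuan, G.~Zhang and X.~Zhao. ADMM fails to achieve an $O(K^{-1})$ ergodic KKT residual bound. arXiv:2608.16610, 2026.

\bibitem{CMMP} H.~H. Chin, A.~Madry, G.~L. Miller and R.~Peng. Runtime guarantees for regression problems. In \emph{ITCS}, 2013.

\bibitem{CKMST} P.~Christiano, J.~A. Kelner, A.~Madry, D.~A. Spielman and S.-H. Teng. Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. In \emph{STOC}, 2011.

\bibitem{CV} P.~L. Combettes and B.~C. V\~u. Variable metric forward--backward splitting with applications to monotone inclusions in duality. \emph{Optimization}, 63:1289--1318, 2014.

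\bibitem{EV} A.~Ene and A.~Vladu. Improved convergence for $\ell_1$ and $\ell_\infty$ regression via iteratively reweighted least squares. In \emph{ICML}, 2019.

\bibitem{Halpern} B.~Halpern. Fixed points of nonexpanding maps. \emph{Bull. Amer. Math. Soc.}, 73:957--961, 1967.

\bibitem{Kim} D.~Kim. Accelerated proximal point method for maximally monotone operators. \emph{Math. Program.}, 190:57--87, 2021.

\bibitem{KS} G.~Kornowski and O.~Shamir. The oracle complexity of simplex-based matrix games: linear separability and Nash equilibria. In \emph{COLT}, 2025.

\bibitem{Lieder} F.~Lieder. On the convergence rate of the Halpern-iteration. \emph{Optim. Lett.}, 15:405--418, 2021.

\bibitem{NT} F.~Nazarov and S.~Treil. The hunt for a Bellman function: applications to estimates for singular integral operators and to other classical problems of harmonic analysis. \emph{St. Petersburg Math. J.}, 8:721--824, 1997.

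\bibitem{NY} A.~S. Nemirovsky and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{ParkRyu} J.~Park and E.~K. Ryu. Exact optimal accelerated complexity for fixed-point iterations. In \emph{ICML}, 2022.

\bibitem{PC} T.~Pock and A.~Chambolle. Diagonal preconditioning for first order primal-dual algorithms in convex optimization. In \emph{ICCV}, 2011.

\bibitem{Sherman} J.~Sherman. Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. In \emph{STOC}, 2017.

\bibitem{SS} M.~V. Solodov and B.~F. Svaiter. A hybrid approximate extragradient--proximal point algorithm using the enlargement of a maximal monotone operator. \emph{Set-Valued Anal.}, 7:323--345, 1999.

\bibitem{OSQP} B.~Stellato, G.~Banjac, P.~Goulart, A.~Bemporad and S.~Boyd. OSQP: an operator splitting solver for quadratic programs. \emph{Math. Program. Comput.}, 12:637--672, 2020.

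\bibitem{SYZZ} D.~Sun, Y.~Yuan, G.~Zhang and X.~Zhao. Accelerating preconditioned ADMM via degenerate proximal point mappings. \emph{SIAM J. Optim.}, 35, 2025.

\bibitem{TJ} N.~Tomczak-Jaegermann. \emph{Banach--Mazur Distances and Finite-Dimensional Operator Ideals}. Longman, 1989.

\bibitem{YLHLT} L.~Yang, H.~Lan, D.~Hou, L.~Liang and K.-C. Toh. An inexact Halpern-accelerated preconditioned generalized proximal point algorithm for the maximal monotone inclusion problem. arXiv:2610.05742, 2026.

\bibitem{ZGU} W.~Zhang, W.~Gao and M.~Udell. Operator splitting methods with online scaling. arXiv:2609.10732, 2026.

\end{thebibliography}
\end{document}
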